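# The Price of Score Function Features: Sharp Bounds on the Number of Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-moment of a label with the $m$-th order score function of the input is the expected $m$-th derivative of the label function. The framework of Janzamin, Sedghi and Anandkumar uses this identity with score functions learned from unlabeled samples. We determine how many such samples it needs in high dimension. Let the input be strongly log-concave with condition number $\kappa$, let the label function be $1$-Lipschitz, and let labels be scarce. Estimating the expected gradient to accuracy $\epsilon$ then takes
$$(\epsilon d)^{(1+o(1))\,(\kappa-1)/(2\epsilon)}$$
unlabeled samples, whenever $\epsilon\to0$ and $\epsilon d/\log^2d\to\infty$. For every higher order we find the corresponding constant, up to an error proportional to the size of the third and higher derivatives of the log-density. The lower bound holds for all estimators, even with noiseless smooth labels. It is attained by polynomial features trained without labels.

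## 1 Introduction

Features trained on unlabeled data are useful when they let a later task be solved with few labels. Janzamin et al. (2014) give a class of features for which the extracted information is known exactly. For an input $x\in\mathbb R^d$ with density $p$ and a label with $\mathbb E[y|x]=G(x)$, they show under regularity conditions that
$$T_m:=\mathbb E[y\,\mathcal S_m(x)]=\mathbb E[\nabla^{m}G(x)],\qquad \mathcal S_m:=(-1)^m\frac{\nabla^{m}p}{p}.\tag{1}$$
They propose to estimate $\mathcal S_m$ from unlabeled samples, form $T_m$ from labeled samples, and decompose it into rank-one components.

Their analysis takes the moments to be exact. With $\mathcal S_m$ known, $O(d^m/\epsilon^2)$ labels give $T_m$ to accuracy $\epsilon$ for the inputs considered here. Can this guarantee be extended to unknown score functions at a polynomial cost in unlabeled data? If not, what is the cost? Would training on inputs and labels jointly reduce it? We answer these questions for smooth strongly log-concave inputs.

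### 1.1 Summary of Results

Let $p=e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$, and suppose the derivatives of $V$ of orders $3,\dots,m+1$ are at most $\beta$. Define
$$\Gamma_m(\kappa):=\max_{1\le h\le\kappa}\sqrt{m\cdot m!\;h^{m-1}(h-1)(\kappa-h)},\qquad \Lambda:=\frac{\log(\epsilon d)}{\epsilon}.\tag{2}$$
When labels are scarce, we show that the logarithm of the required number of unlabeled samples is $(\Gamma_m(\kappa)+O(\beta)+o(1))\Lambda$. For $m=1$ there is no $O(\beta)$ term, and $\Gamma_1(\kappa)=(\kappa-1)/2$. In particular, no bound polynomial in $d$ and $1/\epsilon$ holds for any fixed $\kappa>1$.

**Can labels replace the unlabeled samples?** With $n$ labeled and $N$ unlabeled samples, our lower bound applies to the product $n(n+N)$. Even if every sample is labeled, half of the exponent remains. With few labels, joint training does not improve the exponent of the two-stage framework, apart from the $O(\beta)$ term.

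**Must the score functions be learned to accuracy $\epsilon$?** They need not be. Our upper bound only uses features whose error is $O(\sqrt\epsilon)$ in each direction. This error is nearly orthogonal to every Lipschitz label function.

**What is left open?** For $m\ge2$ we do not determine the exact dependence on $\beta$. When $\log n$ is comparable to $\Lambda$, our exponents for the total sample size differ by up to a further factor of two. The lower bound is for general smooth label functions, and does not apply to small parametric classes.

### 1.2 Overview of our approach

**Hiding a derivative:** We build a smooth Lipschitz function whose values at the labeled inputs look like independent noise. We add it to a weak signal. We then tilt the input density so that this apparent noise exactly cancels the correlation created by the signal. The expected derivative survives, but the data do not reveal its sign.

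**Multiplying two approximation errors:** The bias of polynomial features is the inner product of the approximation errors of $G$ and $\mathcal S_m$. The recursion for score functions shows that one component of $\nabla\mathcal S_m$ contributes negligibly to this product. Removing it gives the constant in (2).

### 1.3 Related Work

**Learning the score in high dimension:** The closest work is Baliga (2026), who studies the first order score on a class that includes well-conditioned log-concave laws. There, constant total error costs $e^{\Theta(d)}$ samples, and error $\epsilon\ge d^{-1/2}$ per coordinate costs $\exp(\Theta(\epsilon^{-2}\log(1+\epsilon^2d)))$. Those lower bounds use random fields of high degree on the sphere, modified at atypical points, as ours does. They involve no labels and give no lower bound for $T_m$, which turns out to be easier to estimate. They also leave the constant in the exponent undetermined.

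**Polynomial approximation:** Bizeul and Klartag (2025) obtain minimax rates for Lipschitz regression under log-concave inputs. Our upper bound relies on their sharp Jackson inequality (Bizeul and Klartag, 2027). For $m\ge2$ we need a version for gradients. Its proof adapts the Bochner estimate for symmetric tensor fields of Balasubramanian and Kasiviswanathan (2026), with a penalty in place of their compatibility constraint.

**Average derivatives:** In fixed dimension, estimating $T_1$ is a classical problem (Härdle and Stoker, 1989). Correlated perturbations of two nuisance functions are a standard route to lower bounds (Robins et al., 2009), and the product form of the bias is also standard (Newey and Robins, 2018). These rates do not track the dependence on $d$.

**Score matching:** We fit features by the criterion of Hyvärinen (2005), extended to higher derivatives as in Sasaki et al. (2017). The criterion is not new. What we prove is that it attains the optimal exponent.

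## 2 Problem Formulation

Fix $m\ge1$, $\kappa>1$ and $\beta\in(0,1]$. The learner receives $n$ labeled samples $(x_i,y_i)$ and $N$ unlabeled samples $\tilde x_i$, all independent and with the same input distribution. We write $\|\cdot\|$ for the spectral norm of a tensor.

**(A1) Input:** The density is $p=e^{-V}$, where $V$ is smooth, $I\preceq\nabla^2V\preceq\kappa I$, and $\|\nabla^jV\|\le\beta$ for $3\le j\le m+1$. The last condition is empty when $m=1$.

**(A2) Label:** We have $|y|\le1$, and $G(x)=\mathbb E[y|x]$ has a weak gradient with $\mathbb E|\nabla G|^2\le1$.

**Goal:** An estimator $\hat T$ is *$\epsilon$-accurate* if $\|\hat T-T_m\|\le\epsilon$ with probability at least $2/3$ under every law satisfying (A1) and (A2). Here $T_m$ is defined as the cross-moment in (1). Let $N^*$ be the least $N$ for which an $\epsilon$-accurate estimator exists.

**Regime:** All limits are along sequences with
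$$d\to\infty,\qquad\epsilon\to0,\qquad\epsilon d/\log^2d\to\infty.\tag{3}$$
Since $\log d=\log(\epsilon d)+\log(1/\epsilon)$, we have $\log d=o(\Lambda)$.

## 3 The Cost of Unknown Score Functions: Informal Results

This section explains where the constant comes from. Formal statements are in Section 5.

### 3.1 First order score functions

Write $x=(t,z)$ with $t$ scalar. A random spherical harmonic $w(z)$ of degree $D$, scaled to have a gradient of length about one, has variance $1/D$. It has roughly $(d/D)^D$ free coefficients. With $c=(\kappa-1)/2$, consider
$$V=\tfrac12|x|^2+\tfrac c2\,(t+w(z))^2,\qquad G=w(z)+\frac cD\,t.$$
The Hessian of $V$ lies approximately between $I$ and $\kappa I$, and $\partial_tG=c/D$. The density makes $t$ and $w$ negatively correlated, by just enough that $G$ appears independent of $t$. Thus an error of $c/D$ is unavoidable until $w$ can be partly predicted at the labeled points.

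### 3.2 Higher order score functions

For order $m$, we multiply the label by the normalized Hermite polynomial of degree $m-1$ in $t$. If $t$ has variance $1/h$, this gains a factor $\sqrt{m\cdot m!\,h^{m-1}}$. The Hessian constraint permits a coupling of size $\sqrt{(h-1)(\kappa-h)}$ between $t$ and $w$. Optimizing over $h$ gives (2).

**Theorem 1** (Unlabeled sample complexity, *informal statement*). *With few labels and small $\beta$, estimating $\mathbb E[\nabla^mG]$ to accuracy $\epsilon$ takes about $(\epsilon d)^{\Gamma_m(\kappa)/\epsilon}$ unlabeled samples.*

See Theorem 4 for the formal version.

## 4 Unsupervised Estimation of Score Functions

Let $\mathcal P_D$ denote the polynomials of degree at most $D$. For $I=(i_1,\dots,i_m)$, write $\partial^I=\partial_{i_1}\cdots\partial_{i_m}$.

**Algorithm 1** (Polynomial score features).

1. For each $I\in[d]^m$, let the entry $\hat{\mathcal S}_{m,I}$ minimize
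$$\frac1N\sum_{i=1}^N\big(P(\tilde x_i)^2-2\,\partial^IP(\tilde x_i)\big)\quad\text{over }P\in\mathcal P_D.$$
Set it to zero if there is no unique minimizer.
2. Return $\hat T=\frac1n\sum_{i=1}^ny_i\,\hat{\mathcal S}_m(x_i)$.

The first step solves linear systems of size $\binom{d+D}D$ and uses no labels.

## 5 Formal Statement of the Results

### 5.1 Notations and preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q(p)$ norm. Inner products of functions are taken in $L^2(p)$, and $H^j(p)$ denotes the Sobolev space. The spectral norm of a tensor is its largest value on unit vectors. For symmetric tensors these vectors may be taken equal, by Banach's theorem.

The adjoint of $\partial_u$ in $L^2(p)$ is $\partial_u^*=-\partial_u+\partial_uV$. We use two known facts.

**(F1)** (Bizeul and Klartag, 2027, Theorem 1.1). If $\nabla^2V\succeq I$ and $\Pi$ is the orthogonal projection of $L^2(p)$ onto $\mathcal P_D$, then
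$$\|f-\Pi f\|_2^2\le\|\nabla f\|_2^2/(D+1)\qquad\text{for all }f\in H^1(p).$$

**(F2)** (Bourgain, 1991; Bobkov, 2000). There is a universal $C_0\ge1$ such that $\|P\|_4^2\le C_0^D\|P\|_2^2$ for all log-concave $p$ and all $P\in\mathcal P_D$.

### 5.2 Lower bound

**Theorem 2** (Lower bound for all estimators). *Fix $0<a<\Gamma_m(\kappa)$ and an integer $\ell\ge m+1$. In regime (3), if $n\ge1$ and*
$$n(n+N)\le e^{a\Lambda},$$
*then for large $d$ no estimator is $\epsilon$-accurate. This remains true under all of the following restrictions, with $C$ independent of $d$ and $\epsilon$:*

- *the labels are noiseless, $y=G(x)$, and $\|\nabla^jG\|\le C$ for $j\le\ell$;*
- *$\|\nabla^jV\|\le\beta$ for $3\le j\le\ell$, and $p$ is within a factor $C$ of a known Gaussian density;*
- *if $m=1$, then $G$ is $1$-Lipschitz.*

The bound also holds for binary labels, since a label $\pm1$ with mean $G(x)$ can be generated from the noiseless one.

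### 5.3 Upper bound

Let $\Delta=0$ for $m=1$. For $m\ge2$, let $\Delta=c(m,\kappa)\beta$, with the constant from Lemma 7.

**Theorem 3** (Guarantee for polynomial features). *Fix $a>\Gamma_m(\kappa)+\Delta$. There is $C_1=C_1(m,\kappa)$ such that the following holds in regime (3), uniformly under (A1). Run Algorithm 1 with*
$$D=\lceil a/\epsilon\rceil,\qquad N=\Big\lceil C_1^D\,d^{m+3}\tbinom{d+D}{D}\Big\rceil=e^{(a+o(1))\Lambda}.$$
*With probability $1-o(1)$ over the unlabeled samples, every label satisfying (A2) obeys*
$$\big\|\mathbb E[y\,\hat{\mathcal S}_m(x)]-T_m\big\|\le\Big(\frac{\Gamma_m(\kappa)+\Delta}{a}+o(1)\Big)\epsilon.$$
*If also $n\epsilon^2/d^m\to\infty$, then $\hat T$ is $\epsilon$-accurate for large $d$.*

### 5.4 The unlabeled sample complexity

The two theorems immediately give our main result.

**Theorem 4** (Unlabeled sample complexity). *In regime (3), suppose $n\epsilon^2/d^m\to\infty$ and $\log n=o(\Lambda)$, as holds for $n=d^{m+2}$. Then*
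$$\Gamma_m(\kappa)-o(1)\ \le\ \frac{\epsilon\log N^*}{\log(\epsilon d)}\ \le\ \Gamma_m(\kappa)+\Delta+o(1).$$
*For $m=1$, the ratio converges to $(\kappa-1)/2$.*

# Appendix

## A Proof of Theorems

### Proof of Theorem 2

Choose $a'\in(a,\Gamma_m(\kappa))$. Then choose $1<h<\kappa'<\kappa$ such that, with $\alpha_1=\sqrt{h-1}$ and $\alpha_2=\sqrt{\kappa'-h}$,
$$\Gamma':=\alpha_1\alpha_2\sqrt{m\cdot m!\,h^{m-1}}>a'.$$
Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $m,\kappa,\ell$. Other constants may depend on all the fixed parameters, including $\eta$, but not on $d$ or $\epsilon$. Set
$$k=d-1,\qquad D=\lfloor a'/\epsilon\rfloor,\qquad\delta=D^{-1/2},\qquad\xi=\sqrt{D/k}\,\log k.$$
By (3), both $\delta$ and $\xi$ tend to zero.

**Step 1: A random function.** Let $Y_1,\dots,Y_K$ be a real orthonormal basis of the spherical harmonics of degree $D$, for the uniform probability measure on the unit sphere of $\mathbb R^k$. For $J\sim\mathcal N(0,I_K)$ and $z\ne0$, put
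$$\phi(z)=K^{-1/2}\big(Y_j(z/|z|)\big)_{j\le K},\qquad w(z)=\delta\langle J,\phi(z)\rangle.\tag{4}$$
The addition formula gives $|\phi(z)|=1$, so $w(z)\sim\mathcal N(0,\delta^2)$. Multilinear monomials are harmonic, so
$$e^{(a'-o(1))\Lambda}=(k/D)^D\le K\le\tbinom{k+D}D=e^{o(k)}.$$
In particular, $n(n+N)=o(K)$, and $K\ge2^D$ for large $d$. Let $\theta(z)$ be the cutoff from Lemma 5.

**Step 2: A model in two variables.** In this step $t$ and $w$ are real variables. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\rho(t,w)=\chi\big(\eta\log\sqrt{t^2+w^2}\big),\qquad\rho(0,0)=1.$$
Then $\rho$ has compact support and equals $1$ on the disc of radius $e^{1/\eta}$. For $1\le j\le\ell$ it satisfies $\|\nabla^j\rho\|=O(\eta)(t^2+w^2)^{-j/2}$.

With $\mathrm{He}_j$ the probabilists' Hermite polynomial, define
$$A=\big(\alpha_1\alpha_2t+\tfrac12\alpha_2^2w\big)\rho(t,w),\qquad b(t)=\rho(t,0)\frac{\mathrm{He}_{m-1}(\sqrt h\,t)}{\sqrt{(m-1)!}}.$$
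Let $B=\sup|b|$ and $g(s)=\sin(Bs)/B$. For small $\delta$, set
$$\omega=w+\delta^2A,\qquad H=b(t)\,g(\omega),\qquad U=wA+\tfrac12\delta^2A^2-\log(1+\delta^2\partial_wA).$$
We have $|H|\le1$. The functions $H,U$ and their derivatives through order $\ell$ are bounded uniformly in $\delta$.

If $\varphi_\delta$ is the $\mathcal N(0,\delta^2)$ density, then
$$\varphi_\delta(w)\,e^{-U}=\varphi_\delta(\omega)\,\partial_w\omega.$$
For each $t$, the map $w\mapsto\omega$ is an increasing bijection. Hence $e^{-U}$ is a probability density with respect to $\mathcal N(0,1/h)\otimes\mathcal N(0,\delta^2)$. Call the resulting law $\nu$. Changing variables shows that
$$\text{under }\nu,\quad t\sim\mathcal N(0,1/h)\ \text{ and }\ \omega\sim\mathcal N(0,\delta^2)\ \text{ are independent.}\tag{5}$$

**Step 3: The instances.** For $x=(t,z)\in\mathbb R\times\mathbb R^k$, define
$$V_J=\tfrac h2t^2+\tfrac12|z|^2+\theta(z)U(t,w(z))+\text{const},\qquad G_J=\theta(z)H(t,w(z)).$$
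The input has density $p_J=e^{-V_J}$, and the label is $y=\sigma G_J(x)$ for an unknown sign $\sigma$. Since $U$ is bounded, $p_J$ is within a constant factor of $\gamma:=\mathcal N(0,1/h)\otimes\mathcal N(0,I_k)$.

Work on the event in Lemma 5(ii). Let $L$ be the Jacobian of $(t,z)\mapsto(t,w(z))$, so that $\|L\|^2\le1+\eta$ on the support of $\theta$. For $F\in\{U,H\}$ and $1\le j\le\ell$, the chain rule gives, in spectral norm,
$$\nabla^j\big[\theta(z)F(t,w(z))\big]=\theta\,(\nabla^jF)[L\,\cdot,\dots,L\,\cdot]+O(\xi).\tag{6}$$
Indeed, every other term contains a derivative of $\theta$, or a derivative of $w$ of order at least two. In particular, $\|\nabla^jG_J\|\le C$.

Let $q=\alpha_1\alpha_2tw+\frac12\alpha_2^2w^2$. Then $U=q\rho+O(\delta^2)$ in $C^\ell$. The bounds on $\rho$ give $\nabla^2(q\rho)=\rho\nabla^2q+O(\eta)$, and $\nabla^j(q\rho)=O(\eta)$ for $3\le j\le\ell$. With $v=(\alpha_1,\alpha_2\nabla w)$, it follows that for large $d$,
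$$\nabla^2V_J=(1-\theta\rho)\operatorname{diag}(h,I_k)+\theta\rho\,(I+vv^\top)+O(\eta).$$
On the support of $\theta$ we have $1+|v|^2\le\kappa'+O(\eta)$. Therefore
$$(1-O(\eta))I\preceq\nabla^2V_J\preceq(\kappa'+O(\eta))I,\qquad\|\nabla^jV_J\|=O(\eta)\quad(3\le j\le\ell).\tag{7}$$

**Step 4: Expectations under $p_J$.** Let $f(t,w)$ be a deterministic function, possibly depending on $D$, that is bounded by a constant. We claim that with probability $1-o(1)$ over $J$,
$$\mathbb E_{p_J}f(t,w(z))=\mathbb E_\nu f+O(\delta^3),\qquad\mathbb E_{p_J}[\theta f]=\mathbb E_\nu f+O(\delta^3).\tag{8}$$
The function $\bar f(w)=\mathbb E_{t\sim\mathcal N(0,1/h)}[fe^{-U}]-\mathbb E_\nu f$ is bounded and has mean zero under $\mathcal N(0,\delta^2)$. Lemma 6, applied to two independent Gaussian points, gives
$$\mathbb E_J\big(\mathbb E_z\bar f(w(z))\big)^2=\mathbb E\big[\bar f(w(z_1))\bar f(w(z_2))\big]\le CK^{-1/2}=o(\delta^6).$$
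So $\mathbb E_\gamma[fe^{-U}]=\mathbb E_\nu f+O(\delta^3)$ with probability $1-o(1)$. By Lemma 5(iii) and Markov's inequality, also $\gamma(\theta\ne1)\le\delta^3$ with probability $1-o(1)$. Applying these estimates to $f$ and to the constant $1$, and dividing, proves (8).

By (6),
$$|\nabla G_J|\le|b'(t)g(\omega)|+\sqrt{1+\eta}\,|b(t)|+o(1).$$
Since $\mathbb E_\nu g(\omega)^2\le\delta^2$ and $\mathbb E_\nu b^2\le1$, equation (8) gives
$$\mathbb E_{p_J}|\nabla G_J|^2\le1+O(\eta).\tag{9}$$
For $m=1$ we have $B=1$ and $b'=O(\eta)$, so this bound holds pointwise.

For $j\ge1$ we have $\partial_t^jg(\omega)=\delta^2g'(w)\partial_t^jA+O(\delta^4)$ uniformly. Thus
$$\partial_t^mH=b^{(m)}(t)g(\omega)+\delta^2\Psi(t,w)+O(\delta^4),\qquad\Psi=g'(w)\sum_{j=1}^m\binom mjb^{(m-j)}\partial_t^jA.$$
The first term has mean zero under $\nu$, by (5). The function $\Psi$ is Lipschitz and does not depend on $\delta$, and $\mathbb E_\nu|w|=O(\delta)$.

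For $|t|<e^{1/\eta}$ we have $\Psi(t,0)=m\,\alpha_1\alpha_2\,b^{(m-1)}=\Gamma'$. Elsewhere $|\Psi(t,0)|$ is bounded by a polynomial in $|t|$ that does not depend on $\eta$. Hence $\mathbb E_\nu\Psi=\Gamma'+O(\eta)+O(\delta)$, and (8) yields
$$\mathbb E_{p_J}[\partial_t^mG_J]\ge(\Gamma'-O(\eta))/D.\tag{10}$$

Now replace each sample $(x,y)$ by $(x/\lambda,y/\lambda^2)$, where $\lambda=1+C'\eta$ and $C'=C'(m,\kappa,\ell)$ is large enough. This multiplies $\nabla^jV$ by $\lambda^j$ and $\nabla^jG$ by $\lambda^{j-2}$. For small $\eta$, (7) and (9) show that the new law satisfies (A1), (A2) and all the restrictions in the theorem. Identity (1) applies because $G_J$ has bounded derivatives, so (10) gives
$$\sigma\,(T_m)_{1,\dots,1}>a'/D\ge\epsilon.$$

All of this holds with probability $1-o(1)$ over $J$. An $\epsilon$-accurate estimator would therefore recover either sign with probability at least $2/3-o(1)$. If $\mathbb P_\sigma$ is the law of the data averaged over $J$, this would imply
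$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge1/3-o(1).\tag{11}$$

**Step 5: The sign is hidden.** Rescaling does not affect total variation, so we work before rescaling. Let $|U|\le C_2$. We can sample from $p_J$ by proposing a point from $\gamma$ and accepting it with probability $e^{-C_2-\theta U}\ge e^{-2C_2}$.

Let $M=\lceil200e^{2C_2}\rceil$. Use one batch of $MN$ proposals for the unlabeled samples and another of $Mn$ proposals for the labeled samples. Keep the first $N$ and $n$ accepted points, and report failure if a batch has too few. By Markov's inequality, failure has probability at most $0.01$. The output law is thus within $0.01$ of $\mathbb P_\sigma$ in total variation.

We modify this experiment twice.

1. Replace $\theta$ by $1$ at every proposal. By Lemma 5(iii), this changes the law by at most $M(n+N)e^{-ck}=o(1)$.
2. In the labeled batch, replace the values $w(z_i)$ by independent $\mathcal N(0,\delta^2)$ variables, both for acceptance and for labeling. The proposals are independent of $J$, so Lemma 6 bounds the change by $M\sqrt{2n(n+N)/K}=o(1)$.

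The two batches are now independent. Given the acceptance pattern, the accepted labeled points are independent, with $(t,w)\sim\nu$ and $z$ an independent Gaussian vector. Each is reported as $(t,z,\sigma b(t)g(\omega))$. Since $g$ is odd, (5) shows that this law does not depend on $\sigma$.

Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.02+o(1)$, which contradicts (11). $\square$

### Proof of Theorem 3

**Bias.** For a unit vector $u$, let $s_m=\langle\mathcal S_m,u^{\otimes m}\rangle$. Apply (F1) to $G$ and to $s_m-P$, where $P$ is the polynomial from Lemma 7. This gives
$$\big|\mathbb E[y(s_m-\Pi s_m)]\big|=\big|\langle G-\Pi G,\ s_m-\Pi s_m\rangle\big|\le\frac{\Gamma_m(\kappa)+\Delta+o(1)}{D+1}.\tag{12}$$
The right side therefore bounds $\|T_m-\mathbb E[y\,\Pi\mathcal S_m]\|$.

**Unlabeled samples.** Put $R=C_0^D$. For $P\in\mathcal P_D$, integration by parts, (F2) and $\mathbb E(\partial_iV)^2=\mathbb E\,\partial_i^2V\le\kappa$ give
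$$\|\partial_iP\|_2^2=\mathbb E[P\,\partial_iV\,\partial_iP]-\mathbb E[P\,\partial_i^2P]\le\|P\|_2\big(R\sqrt\kappa\,\|\partial_iP\|_2+\|\partial_i^2P\|_2\big).$$
Induction on the degree yields $\|\partial_iP\|_2\le DR\sqrt\kappa\,\|P\|_2$.

Let $\psi=(\psi_1,\dots,\psi_{K'})$ be an orthonormal basis of $\mathcal P_D$, where $K'=\binom{d+D}D$. Let $\hat\Sigma$ be the empirical mean of $\psi\psi^\top$. For a unit vector $v$, (F2) and Markov's inequality give
$$\mathbb E\big[\langle v,\psi\rangle^2\,\mathbf 1\{|\psi|^2>16R^2K'\}\big]\le1/4.$$
So the matrices $\psi\psi^\top\mathbf 1\{|\psi|^2\le16R^2K'\}$ have mean at least $\frac34I$ and norm at most $16R^2K'$. By the matrix Chernoff bound (Tropp, 2012), $\hat\Sigma\succeq I/2$ except with probability $K'\exp(-N/(384R^2K'))$. This is $o(1)$ if $C_1\ge C_0^2$.

Fix an entry $S=\mathcal S_{m,I}$. By Lemma 7 and polarization, $\|S\|_2=O(1)$. By (1), the coefficient vector of $\Pi S$ is $c=\mathbb E[\partial^I\psi]$. The fitted vector $\hat c$ satisfies
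$$\hat c-c=\hat\Sigma^{-1}\,\frac1N\sum_{i=1}^N\big(\partial^I\psi-\psi\,\Pi S\big)(\tilde x_i).$$
The summands have mean zero and second moment at most $2K'(DR\sqrt\kappa)^{2m}+2K'R^2\|S\|_2^2$. Summing over entries, for suitable $C_1$ we obtain
$$\mathbb E\big[\mathbf 1\{\hat\Sigma\succeq I/2\}\,\|\hat{\mathcal S}_m-\Pi\mathcal S_m\|_2^2\big]\le C_1^DK'd^m/N\le d^{-3}.$$
Thus $\|\hat{\mathcal S}_m-\Pi\mathcal S_m\|_2\le1/d=o(\epsilon)$ with probability $1-o(1)$. Together with (12) and $|y|\le1$, this proves the first claim.

**Labeled samples.** On the same event, $\|\hat{\mathcal S}_m\|_2^2=O(d^m)$. The mean squared Frobenius deviation of $\hat T$ from $\mathbb E[y\,\hat{\mathcal S}_m]$ is then $O(d^m/n)=o(\epsilon^2)$. Markov's inequality proves the second claim. $\square$

### A.1 Auxiliary lemmas

Lemmas 5 and 6 concern the random function (4), with the parameters in the proof of Theorem 2.

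**Lemma 5** (Smooth cutoff). *For large $k$ there is a smooth $\theta:\mathbb R^k\to[0,1]$, depending on $J$ and vanishing near the origin, such that:*

*(i) $|\nabla w|^2\le1+\eta$ on the support of $\theta$.*

*(ii) With probability $1-o(1)$, throughout that support, $\|\nabla^jw\|\le C\xi$ for $2\le j\le\ell$ and $\|\nabla^j\theta\|\le C\xi$ for $1\le j\le\ell$.*

*(iii) For $z\sim\mathcal N(0,I_k)$ independent of $J$, $\Pr(\theta(z)\ne1)\le e^{-ck}$.*

**Proof.** Set $\theta(z)=\chi_1(|z|^2/k)\,\chi_2(|\nabla w(z)|^2)$, with $\chi_1,\chi_2$ smooth and valued in $[0,1]$. Take $\chi_1$ equal to $1$ on $[1/2,2]$ and supported in $(1/4,4)$. Take $\chi_2$ equal to $1$ below $1+\eta/2$ and to $0$ above $1+\eta$. This gives (i).

The law of $w$ is rotation invariant, and the spherical Laplacian has eigenvalue $-D(D+k-2)$ on harmonics of degree $D$. So, given $z$, the vector $\nabla w(z)$ is an isotropic Gaussian in $z^\perp$ with variance
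$$\frac{D+k-2}{(k-1)|z|^2}$$
per coordinate. Since $D=o(k)$, chi-square tail bounds give (iii).

For (ii), let $\Omega=\{z\in\mathbb R^k:\sqrt k/2\le|z|\le2\sqrt k\}$, and let $\Omega_s$ be its $s$-neighborhood in $\mathbb C^k$. Put $r=\sqrt{k/D}/16$. Every $\zeta\in\Omega_{2r}$ satisfies $|\mathrm{Im}\,\zeta|^2\le|\mathrm{Re}\,\zeta|^2/(4D)$. With $\zeta\cdot\zeta=\sum_i\zeta_i^2$, this gives $\mathrm{Re}(\zeta\cdot\zeta)>0$ and
$$1\le\tau:=|\zeta|^2/|\zeta\cdot\zeta|\le1+2/(3D).$$
Viewing the $Y_j$ as homogeneous polynomials, extend $w$ holomorphically by
$$w(\zeta)=\delta K^{-1/2}(\zeta\cdot\zeta)^{-D/2}\sum_jJ_jY_j(\zeta).$$

The addition formula is a polynomial identity, so it holds at $(\zeta,\bar\zeta)$. It gives $\mathbb E|w(\zeta)|^2=\delta^2Z_D(\tau)$, where $Z_D$ is the Gegenbauer polynomial normalized by $Z_D(1)=1$. Let $\vartheta$ be a coordinate of a uniform unit vector in $\mathbb R^{k-1}$, so that $\mathbb Ee^{s\vartheta}\le e^{s^2/(2(k-1))}$. Laplace's integral formula gives
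$$Z_D(\tau)=\mathbb E\big(\tau+\sqrt{\tau^2-1}\,\vartheta\big)^D\le\tau^D\exp\Big(\frac{D^2(1-\tau^{-2})}{2(k-1)}\Big)\le\tau^{2D}\le4.$$
Here we used $D\le k-1$ and $1-\tau^{-2}\le2\log\tau$. Gaussian moment bounds now give $\mathbb E|w(\zeta)|^q\le(2\delta\sqrt q)^q$ for $q\ge2$.

The function $|w|^q$ is subharmonic, so its value at a point of $\Omega_r$ is at most its average over the surrounding ball of radius $r$. Since $\Omega_{2r}$ lies in the ball of radius $3\sqrt k$,
$$\mathbb E\sup_{\Omega_r}|w|^q\le(48\sqrt D)^{2k}(2\delta\sqrt q)^q.$$
Take $q=2k\log(48\sqrt D)$. With probability at least $1-2^{-q}$,
$$\sup_{\Omega_r}|w|\le4e\,\delta\sqrt q\le Cr\sqrt{\log k}.$$

Cauchy's estimates on complex lines give $\|\nabla^jw\|\le Cr^{1-j}\sqrt{\log k}$ on $\Omega$. They also bound the holomorphic function $\sum_i(\partial_iw)^2$ by $C\log k$ on $\Omega_{r/2}$. Its $j$-th derivative on $\Omega$ is therefore at most $Cr^{-j}\log k$. Since $(\log k)/r=16\xi\to0$, the chain rule gives (ii). $\square$

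**Lemma 6** (New values are nearly independent). *Let $z_1,\dots,z_{N'+n'}$ be independent standard Gaussian vectors, independent of $J$. Replace the last $n'$ values $w(z_i)$ by fresh independent $\mathcal N(0,\delta^2)$ variables. This changes the joint law of the pairs $(z_i,w(z_i))$ by at most $\sqrt{2n'(N'+n')/K}$ in total variation.*

**Proof.** Let $\tau_i$ be the squared length of the projection of $\phi(z_i)$ onto the span of the preceding vectors. Since $\mathbb E[\phi\phi^\top]=I/K$, we have $\mathbb E\tau_i\le(i-1)/K$. Put $\tau=\sum_{i>N'}\tau_i$ and condition on all the points.

Given the preceding values, $w(z_i)/\delta$ has law $\mathcal N(\mu_i,1-\tau_i)$, where $\mathbb E\mu_i^2=\tau_i$. If $\tau\le1/2$, the chain rule shows that the relative entropy of the original law with respect to the modified law is
$$-\tfrac12\sum_{i>N'}\log(1-\tau_i)\le\tau.$$
Pinsker's inequality then bounds the conditional total variation by $\sqrt{2\tau}$. The same bound is trivial if $\tau>1/2$. Average over the points and apply Jensen's inequality. $\square$

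**Lemma 7** (Approximating score functions). *Assume (A1), and let $u$ be a unit vector. Then $s_m=\langle\mathcal S_m,u^{\otimes m}\rangle$ satisfies $\|s_m\|_2=O(1)$ and, for large $D$,*
$$\min_{P\in\mathcal P_D}\|\nabla(s_m-P)\|_2\le\Gamma_m(\kappa)+\Delta+O(D^{-1/4}).$$
*Here $\Delta=0$ for $m=1$ and $\Delta=c(m,\kappa)\beta$ for $m\ge2$. All constants depend only on $m$ and $\kappa$.*

**Proof.** For $m=1$ we have $s_1=\partial_uV$ and $\|s_1\|_2^2\le\kappa$. The choice $P=\frac{\kappa+1}2\langle u,x\rangle$ gives $|\nabla(s_1-P)|\le(\kappa-1)/2$.

Let $m\ge2$, and write $v_i=\partial_u^iV$ and $h=\mathbb Ev_2\in[1,\kappa]$. The function $v_1$ is centered and $\kappa$-Lipschitz, while $v_2,\dots,v_m$ are bounded and $\beta$-Lipschitz. Each $s_j$ is a fixed polynomial in $v_1,\dots,v_j$, with $s_0=1$. By Gaussian concentration for strongly log-concave measures, $\|s_j\|_4=O(1)$ for $j\le m$, and $\|v_2-h\|_4=O(\beta)$.

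The Taylor coefficients of $e^{V(x)-V(x-au)}$ in $a$ are $s_j/j!$. Differentiating in $x$ gives
$$\nabla s_j=\sum_{i=1}^j(-1)^{i+1}\binom ji\,s_{j-i}\nabla v_i.$$
Write $\nabla v_1=v_2u+v^\perp$ with $v^\perp\perp u$. The inequality $(\nabla^2V-I)(\kappa I-\nabla^2V)\succeq0$ gives $|v^\perp|^2\le(v_2-1)(\kappa-v_2)$. Thus, for $j\le m$,
$$\nabla s_j=jh\,s_{j-1}u+j\,s_{j-1}v^\perp+e_j,\qquad\|e_j\|_2=O(\beta).$$

The score recursion $s_j=\partial_u^*s_{j-1}$ gives
$$\|s_j\|_2^2=\langle s_{j-1},\partial_us_j\rangle=jh\|s_{j-1}\|_2^2+O(\beta).$$
Hence $\|s_{m-1}\|_2^2=(m-1)!\,h^{m-1}+O(\beta)$. By (2), we conclude that
$$\nabla s_m=mh\,s_{m-1}u+X,\qquad\|X\|_2\le\Gamma_m(\kappa)+O(\beta).$$

Let $\mathcal L=\sum_i\partial_i^*\partial_i$. Write $s_m=f_0+f_1$, where $f_0$ is the spectral projection of $s_m$ for $\mathcal L$ onto $[0,\sqrt D]$. Using the recursion again,
$$\|\nabla f_1\|_2^2=\langle\nabla f_1,\nabla s_m\rangle=\langle\nabla f_1,X\rangle+mh\langle f_1,s_m\rangle.$$
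The last term equals $mh\|f_1\|_2^2$, which is at most $m\kappa D^{-1/2}\|\nabla f_1\|_2^2$. So $\|\nabla f_1\|_2\le\|X\|_2+O(D^{-1/2})$.

Bochner's inequality, the case $k=0$ of (13) below, gives
$$\|\nabla^2f_0\|_2\le\|\mathcal Lf_0\|_2\le D^{1/4}\|\nabla s_m\|_2=O(D^{1/4}).$$
Lemma 8 now provides $P\in\mathcal P_D$ with $\|\nabla(f_0-P)\|_2=O(D^{-1/4})$. $\square$

**Lemma 8** (Approximating gradients). *Let $V$ be smooth with $I\preceq\nabla^2V\preceq\kappa I$. For $f\in H^2(p)$ and $D\ge1$,*
$$\min_{P\in\mathcal P_D}\|\nabla(f-P)\|_2^2\le\|\nabla^2f\|_2^2/D.$$

**Proof.** We use fields with values in the symmetric tensors of an arbitrary order $k\ge0$. The derivative index is placed first, and $\mathrm{Sym}$ denotes full symmetrization. Define
$$\mathsf A=\mathrm{Sym}+D(\mathrm{Id}-\mathrm{Sym}),\qquad\mathcal E(\Phi)=\langle\nabla\Phi,\mathsf A\nabla\Phi\rangle\ge\|\nabla\Phi\|_2^2.$$

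*A Bochner estimate.* Let $Z\in H^1(p)$ have order $k$. Put $W=\mathsf A\nabla Z$ and $T=\mathrm{Sym}\nabla Z$. We claim that if $F=\sum_i\partial_i^*W_i$ is in $L^2(p)$, then $T\in H^1(p)$ and
$$\|F\|_2^2\ge\mathcal E(T)+\|W\|_2^2.\tag{13}$$

First let $Z$ be smooth with compact support. The relation $\partial_j\partial_i^*-\partial_i^*\partial_j=\partial_{ij}V$ gives
$$\|F\|_2^2\ge\sum_{i,j}\langle\partial_iW_j,\partial_jW_i\rangle+\|W\|_2^2.$$
Number the indices of $X=\nabla^2Z$ as $0,1,\dots,r$, where $r=k+1$. Let $\pi$ swap indices $0$ and $1$, so that $\pi X=X$. Symmetrizing $X$ in indices $1,\dots,r$ gives $\nabla T$. Write $X=X_0+X_1$ and $\nabla T=X_0+Y$, where $X_0=\mathrm{Sym}X$. Then
$$\nabla W=X_0+DX_1-(D-1)Y.$$

The tensor $Y$ is symmetric in its last $r$ indices and has zero full symmetrization. So $Y$ and its $r$ images under the swaps $(0\ i)$ sum to zero, and pointwise $\langle Y,\pi Y\rangle=-|Y|^2/r$. Also $\langle X_1,Y\rangle=\langle X_1,\pi Y\rangle=|Y|^2$.

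For $r\ge2$, Cauchy–Schwarz applied to $X_1$ and $Y+\pi Y$ gives
$$|X_1|^2\ge\frac{2|Y|^2}{1-1/r}\ge2(1+1/r)|Y|^2.$$
For $r=1$ we have $Y=0$. In either case,
$$\langle\nabla W,\pi\nabla W\rangle=|X_0|^2+D^2|X_1|^2-2D(D-1)|Y|^2-\frac{(D-1)^2}r|Y|^2\ge|X_0|^2+D|Y|^2.$$
The right side integrates to $\mathcal E(T)$, which proves (13) for such $Z$.

For general $Z$, the equation defining $F$ is a strongly elliptic system with constant principal coefficients. Hence $Z\in H^2_{\rm loc}$, and by mollification (13) holds for $Z_R=\chi(|x|/R)Z$. Since $|\nabla V|\le C(1+|x|)$, the corresponding field $F_R$ satisfies
$$|F_R-F|\le C\,(|F|+|Z|+|\nabla Z|)\,\mathbf 1\{|x|\ge R\},$$
with $C$ independent of $R$. So $F_R\to F$ in $L^2(p)$, and $Z_R\to Z$ in $H^1(p)$. Applying (13) to differences shows that $T_R$ converges in $H^1(p)$. The claim follows in the limit.

*Induction.* We prove the following for $j=1,\dots,D$, simultaneously for all $k$. If $F\in L^2(p)$ has order $k$ and is orthogonal to $\nabla^k\mathcal P_{k+j-1}$, then
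$$j\,\langle F,\Phi\rangle^2\le\|F\|_2^2\,\mathcal E(\Phi)\qquad\text{for all }\Phi\in H^1(p)\text{ of order }k.\tag{14}$$
Such an $F$ has mean zero, so the case $j=1$ follows from the Poincaré inequality.

Let $j\ge2$. By the Poincaré inequality and the Lax–Milgram theorem, there is $Z\in H^1(p)$ with $\langle\mathsf A\nabla Z,\nabla\Phi\rangle=\langle F,\Phi\rangle$ for all $\Phi$. For $P\in\mathcal P_{k+j-1}$,
$$\langle T,\nabla^{k+1}P\rangle=\langle W,\nabla^{k+1}P\rangle=\langle F,\nabla^kP\rangle=0.$$
The induction hypothesis at order $k+1$, with both fields equal to $T$, gives $\mathcal E(T)\ge(j-1)\|T\|_2^2$. By (13) and $j\le D$,
$$\|F\|_2^2\ge j\|T\|_2^2+D^2\|\nabla Z-T\|_2^2\ge j\,\mathcal E(Z).$$
Since $\langle F,\Phi\rangle^2\le\mathcal E(Z)\mathcal E(\Phi)$, this proves (14).

Finally, take $k=1$, $j=D$ and $\Phi=\nabla f$. Let $F$ be the component of $\nabla f$ orthogonal to $\nabla\mathcal P_D$. Then $\langle F,\Phi\rangle=\|F\|_2^2$ and $\mathcal E(\Phi)=\|\nabla^2f\|_2^2$, so (14) proves the lemma. $\square$
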